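\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\text{KL}}}
\newcommand{\TV}{D_{\text{TV}}}
\newcommand{\RK}{R^{\text{KL}}}
\newcommand{\RT}{R^{\text{TV}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Split}{\textsc{Split}}

\title{\bf How Much Do Rankings Tell About the Winner?\\ Instance-Optimal Estimation of Win Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ algorithms are ranked on independent datasets, and we wish to estimate the probability that each of them wins the next one. Painsky recently argued that the lower ranks are informative for this task, and asked how they should be used. We answer this question, up to polylogarithmic factors, under the classical nonparametric condition of complete consensus. The condition covers the Plackett--Luce, Thurstone and Mallows models, and all mixtures of them that share an underlying order. We give a single polynomial-time estimator that, for every such distribution, competes with an oracle who knows the distribution up to the names of the algorithms. Whatever Kullback--Leibler risk the oracle attains with $n$ datasets, the estimator attains within $\varepsilon$ with $n\cdot\mathrm{poly}(\log m,1/\varepsilon)$ datasets. In contrast, positional estimators may need order $n^2$ datasets, and linear combinations of rank counts may need order $m$ even for constant $n$. A nearly logarithmic overhead is necessary, and the guarantee is impossible without a structural assumption.
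\end{abstract}

\section{Introduction}

A comparative study ranks $m$ algorithms on each of $N$ datasets. Painsky \cite{painsky} proposed to summarize such a study by the \textit{win probabilities}, the chances that each algorithm comes first on a new dataset. Counting past wins discards nearly all of the data, and requires order $m$ datasets when many algorithms are serious contenders. He therefore suggested estimators of the form
\begin{equation}\label{linear}
\hat p^{\,w}_j=\frac1N\sum_{k=1}^m w_k\, r^{(k)}_j,
\end{equation}
where $r_j^{(k)}$ counts the datasets on which algorithm $j$ takes position $k$, and $w$ is a probability vector. These estimators do well in his experiments. Two basic questions remain. How much do the complete rankings tell about the winner? And can all of it be extracted without committing to a parametric model?

A worst-case analysis cannot settle this, because in the worst case the lower ranks are pure noise. We therefore compare with an oracle, separately for each distribution. The oracle is given the entire ranking distribution, with the names of the algorithms erased. It is at least as accurate as every method that treats the algorithms symmetrically, including a method designed for the true model.

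Our main result, Theorem \ref{main}, is that one efficient estimator matches this oracle with only polylogarithmically more datasets. The sole assumption is \textit{complete consensus}: there is an unknown order of merit such that correcting an inverted pair never makes a ranking less likely. The performances of the algorithms may be dependent, and some datasets may be far more informative than others.

The result rests on a structural fact. An oracle might seem able to exploit arbitrarily intricate patterns in a ranking. We show, by counting permutations in the Bruhat order, that under complete consensus this gains it only logarithmic factors. The useful information is already visible in which algorithms lie above a few cutoffs. However, the cutoffs and their weights must be chosen \textit{separately for each dataset}, and the winners of the other datasets show how to choose them. Rank counts pool the datasets, and Theorem \ref{limits} shows the price of doing so.

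Our contribution is theoretical. The logarithmic factor in Theorem \ref{main} has a large exponent, which we have not optimized, so the bound says nothing at the size of present benchmarks. We also analyze a simple scheme with small logarithmic factors and a quadratic overhead (Theorem \ref{simple}).

\section{Related Work}

\textit{Win probability estimation.} Painsky \cite{painsky} bounds the worst-case total variation risk of \eqref{linear} for fixed weights, at the scale $\sqrt{m/N}$. He also proposes leave-one-out weights and evaluates them empirically. Our lower bound for \eqref{linear} applies to both schemes.

\textit{Competitive estimation.} The relabeling oracle is the benchmark of Orlitsky and Suresh \cite{os} and Valiant and Valiant \cite{vv}; see Han et al.\ \cite{han} for recent sharp rates. These results need no assumption and no extra samples. Applied to our problem, they compete with an oracle who sees only the winners. Our oracle sees complete rankings, and may need a constant number of datasets where theirs needs order $m$.

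\textit{Ranking models.} Complete consensus is studied by Critchlow, Fligner and Verducci \cite{cfv}, and coincides with being decreasing in transposition \cite{hps}. Optimal rates are known within particular families, such as Plackett--Luce \cite{hox} and, for learning the order, log-concave random utility models \cite{amm}. Caragiannis, Procaccia and Shah \cite{cps} determine the sample complexity of recovering the order under Mallows noise, and study consistency over broad monotone classes. We know of no earlier guarantee of finite-sample optimality for every member of such a class.

\textit{Permuted isotonic models.} Sorting and then fitting a monotone function is a standard device \cite{fmr}, which we use in Section \ref{pairwise}. Liu and Moitra \cite{lm} and Pilliat, Carpentier and Verzelen \cite{pcv} improve on it by sharing information among the items. In particular, \cite{pcv} iteratively learns weights for the columns of a matrix, which is the closest precedent for our dataset weights. Those works bound worst-case errors under independent noise. Our guarantee holds for each distribution and allows dependence within a ranking.

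\textit{Tools.} Our outer loop of splitting and merging comes from boosting with branching programs \cite{mm} and multicalibrated partitions \cite{hkrr,grsw}. Proposition \ref{bruhat} follows the strategy of Christo and Michelen \cite{cm}, who combine dyadic boxes with the correlation inequality of \cite{jll} to compare two uniformly random permutations. We need a bound in which one of the permutations is arbitrary.

\section{Definitions and Problem Statement}

A ranking is a permutation $\sigma$ of $[m]=\{1,\dots,m\}$, $m\ge2$, where $\sigma(j)$ is the position of algorithm $j$. We observe independent rankings from a distribution $P$, and estimate $p_j=P(\sigma(j)=1)$. As in \cite{painsky}, the losses are
$$\KL(p\|q)=\sum_j p_j\log\frac{p_j}{q_j},\qquad \TV(p,q)=\sum_j|p_j-q_j|.$$

We say that $P$ has \textit{complete consensus} if, for some numbering of the algorithms,
\begin{equation}\label{cc}
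P(\sigma)\ge P(\sigma\circ(i\,j))\qquad\text{whenever } i<j \text{ and } \sigma(i)<\sigma(j).
\end{equation}
The estimators do not know this numbering. We use it in the proofs, where it gives $p_1\ge\dots\ge p_m$. Condition \eqref{cc} holds for independent scores whose densities are ordered by likelihood ratio. This includes arbitrary means with common log-concave noise, hence the Plackett--Luce and Thurstone models. It also holds for the Mallows model \cite{cfv}, and is preserved by mixing distributions with the same numbering.

A map $f$ from $n$ rankings to $\mathbb R^m$ is \textit{neutral} if $f_j(\sigma_1\circ\pi,\dots,\sigma_n\circ\pi)=f_{\pi(j)}(\sigma_1,\dots,\sigma_n)$ for all permutations $\pi$. The oracle risks are
$$\RK_n(P)=\inf_{\hat q}\E\KL(p\|\hat q),\qquad \RT_n(P)=\inf_{\hat q}\E\TV(p,\hat q),$$
where $\hat q$ ranges over neutral estimators based on $n$ rankings. The choice of $\hat q$ may depend on $P$, and its running time is unrestricted. Both losses are convex, so randomization does not help. By symmetrization, these are also the minimax risks when $P$ is known up to relabeling.

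We treat a vector $\zeta\in\mathbb R^m$ as a signed measure, writing $\zeta(T)=\sum_{j\in T}\zeta_j$, $\zeta(f)=\sum_j\zeta_jf_j$ and $|\zeta|=(|\zeta_j|)_j$. The \textit{top sets} of a ranking are $\{j:\sigma(j)\le b\}$ for $0\le b\le m$. Their complements are the \textit{bottom sets}, and a \textit{tail} is a set of either kind. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{The Pairwise Scheme}\label{pairwise}

We begin with a scheme that gives all datasets equal weight. Let $N$ be even, and define the margins $M_{ij}=P(\sigma(i)<\sigma(j))-P(\sigma(j)<\sigma(i))$. Estimate them on the first half of the sample. Choose an order that puts $i$ before $j$ whenever the estimate of $M_{ij}$ exceeds $4\sqrt{\log(mN)/N}$, or any order if this is impossible. From the winners in the second half, compute the maximum likelihood distribution $\tilde p$ that is non-increasing in this order. This is the isotonic regression of the win frequencies. Return $\hat p_j=(1-1/N)\tilde p_j+1/(mN)$.

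\begin{theorem}\label{simple}
If $P$ has complete consensus, then for every $n\ge1$ the pairwise scheme satisfies
$$\E\KL(p\|\hat p)\le \RK_n(P)+\frac{Cn\log^{3/2}(mN)}{\sqrt N}.$$
\end{theorem}

The proof is in Section \ref{proof1}. Up to logarithmic factors, $n^2$ datasets thus suffice to match an oracle with $n$. To see where the square comes from, suppose that one dataset in $n$ is informative and the others are noise. Averaging leaves a signal of size $1/n$, whereas the oracle may recognize the informative datasets and ignore the rest.

\section{The Weighted Scheme}

Our main result removes the square.

\begin{theorem}\label{main}
There is an absolute constant $C_0$ with the following property. Let $n\ge1$, $0<\varepsilon\le1/2$ and $L=\lceil C_0\varepsilon^{-1}\log(m/\varepsilon)\rceil$. Algorithm \ref{outer} uses at most $nL^{60}$ rankings, runs in time polynomial in $m,n,1/\varepsilon$, and for every $P$ with complete consensus satisfies
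$$\E\KL(p\|\hat p)\le \RK_n(P)+\varepsilon,\qquad \E\TV(p,\hat p)\le 2\RT_n(P)+\varepsilon.$$
\end{theorem}

The proof is in Section \ref{proof2}. The scheme maintains a partition of the algorithms into cells, and treats the members of a cell as equally likely to win. For a set $S$ with $p(S)>0$, let $p_S$ be $p$ conditioned on $S$, let $u_S$ be uniform on $S$, and put
$$\mu_S=\tfrac12(p_S+u_S),\qquad \nu_S=\tfrac12(p_S-u_S).$$
It pays to split $S$ along a subset $H$ when $|\nu_S(H)|$ is large. We use the parameters
$$\tau=L^{-20}/n,\qquad \eta=\sqrt{L\tau},\qquad n'=L/\tau.$$
A \textit{batch} consists of $nL^{41}$ fresh rankings. To \textit{sample} $S$ means to take the first $n'$ winners of a new batch that belong to $S$. Substituting their empirical distribution for $p_S$ gives estimates $\hat\mu,\hat\nu$ of $\mu_S,\nu_S$.

Given these estimates, a further ranking $\sigma$ casts a weighted vote. For each level $x\in\{\frac34,\frac38,\frac3{16},\dots\}$ with $x\ge\eta^2$, select the smallest top set and the smallest bottom set of $\sigma$ with $\hat\mu$-mass at least $x$. The vote is
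\begin{equation}\label{vote}
\phi_\sigma(j)=\sum_{T\text{ selected}}\omega_T\,\mathbb I(j\in T),\qquad \omega_T=\frac{\hat\nu(T)}{\hat\mu(T)}.
\end{equation}
Thus a cutoff in a dataset gets a large weight when it separates the winners of other datasets from typical members of $S$. A few exceptional algorithms may dominate these weights and hide a weaker signal among the rest. Algorithm \ref{split} therefore trims the extreme scores and repeats.

\begin{algorithm}[ht]
\caption{\Split$(S)$}\label{split}
\begin{algorithmic}[1]
\STATE Set $S_0=S$. If any sampling step finds too few winners, return $\emptyset$.
\FOR{$r=0,\dots,L-1$}
\STATE Sample $S_r$. Let $\hat g$ be the average of the votes \eqref{vote} of $n'$ fresh rankings.
\STATE Sample $S_r$ again. Let $y_-,y_+$ be the lower and upper $L^{-3}$-quantiles of $\hat g$ under the new $\hat\mu$.
\STATE Set $S_{r+1}=\{j\in S_r:y_-\le\hat g(j)\le y_+\}$.
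\STATE Record the sets $\{j\in S_{r+1}:\hat g(j)\ge y\}$, $y\in\mathbb R$, as candidates.
\ENDFOR
\STATE Sample $S$, and return the candidate $H$ that maximizes $|\hat\nu(H)|$.
\end{algorithmic}
\end{algorithm}

The \textit{add-one estimate} on a partition gives each cell a mass proportional to one plus its number of wins, and spreads this mass evenly over the cell.

\begin{algorithm}[ht]
\caption{The Weighted Scheme}\label{outer}
\begin{algorithmic}[1]
\STATE If $n>m$, return the add-one estimate on singletons, using all $nL^{60}$ rankings.
\STATE Take one batch. Call an algorithm \textit{heavy} if it wins at least $L$ times, and \textit{light} otherwise. Form a singleton for each heavy algorithm and one cell of light algorithms.
\STATE Draw $R$ uniformly from $\{0,\dots,L^{17}-1\}$.
\FOR{$R$ rounds}
\STATE Divide each light cell $S$ into \Split$(S)$ and its complement in $S$. The calls run in parallel on the same batches. Discard empty cells.
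\STATE On a new batch compute the add-one estimate $q$, treating all heavy algorithms as one cell. Merge light cells with equal values of $\lfloor L^{17}\log(1/q_j)\rfloor$.
\ENDFOR
\STATE Return the add-one estimate on the final partition, using $nL^{43}$ fresh rankings.
\end{algorithmic}
\end{algorithm}

\section{Examples}

We now give examples that separate the weighted scheme from existing ones and mark its limits. Call an estimator \textit{positional} if $\hat p_j\propto F(r_j^{(1)},\dots,r_j^{(m)})$ for some function $F\ge0$, which may depend on $P$ and $N$. This covers win counts, Borda counts, average ranks, and any fixed transformation of them.

\begin{theorem}\label{limits}
The following hold for all sufficiently large even $m$, where risk means expected KL loss with $N$ rankings.
\begin{enumerate}
\item[(a)] Fix $n\ge100$. There is a $P$ with complete consensus and $\RK_n(P)\le0.01$ on which every positional estimator has risk at least $1/4$ for $N\le cn^2$. On the same $P$, every estimator \eqref{linear} has risk at least $1/4$ for $400\log m\le N\le m/100$, even if $w$ depends on the data and on $P$.
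\item[(b)] Every estimator with $N\le c\log m$ has risk at least $c$ on some $P$ with complete consensus for which $\RK_n(P)=o(1)$ at $n=\lceil3\log\log m\rceil$.
\item[(c)] Every estimator with $N\le m/500$ has risk at least $1/2$ on some $P$, generated by independent scores, for which $\RK_3(P)=o(1)$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{proof3}. In part (a), Theorem \ref{main} attains risk $0.02$ with $n\,\mathrm{polylog}(m)$ datasets. For fixed $n$ this is an exponential improvement over \eqref{linear}. By part (b), the overhead in Theorem \ref{main} must be at least of order $\log m/\log\log m$ for small fixed $\varepsilon$. By part (c), complete consensus can be neither dropped nor replaced by independence of the scores.

\section{Proofs}

\subsection{A proof for Theorem \ref{simple}}\label{proof1}

A \textit{profile} is a vector $a=\E f(\sigma_1,\dots,\sigma_n)$, where $f$ is neutral with values in $[0,1]^m$. Profiles let us replace the oracle by a deterministic vector.

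\begin{proposition}\label{profile}
Let $0<\delta\le1/2$ and $B=\log(m/\delta)$. There is a profile $a$ such that $q_j=e^{B(a_j-1)}$ satisfies $\sum_jq_j\le1$ and $\sum_jp_j\log(p_j/q_j)\le\RK_n(P)+3\delta$.
\end{proposition}
\begin{proof}
Take a neutral $\hat q$ whose risk is within $\delta$ of the infimum. Replacing it by $\hat q'=(1-\delta)\hat q+\delta/m$ costs at most $2\delta$. Let $f_j=1+B^{-1}\log\hat q'_j$. Then $\log q_j=\E\log\hat q_j'$, and $q_j\le\E\hat q'_j$ by Jensen's inequality.
\end{proof}

Apply this with $\delta=1/N$. By \eqref{cc}, for $i<j$ we have $\sum_\sigma|P(\sigma)-P(\sigma\circ(i\,j))|=2M_{ij}$. Neutrality then gives $|a_i-a_j|\le nM_{ij}$. Swapping one algorithm at a time in \eqref{cc} also gives $M_{i'j'}\le M_{ij}$ for $i\le i'<j'\le j$.

Let $\bar a$ be the non-increasing least-squares fit to $a$. It averages $a$ over consecutive blocks, and its partial sums dominate those of $a$. Hence $p(\bar a)\ge p(a)$ and $\sum_je^{B(\bar a_j-1)}\le1$. In each block, the first entry of $a$ is at most the block mean and the last is at least the block mean. If $i<j$ lie in different blocks, let $i'$ end the block of $i$ and let $j'$ begin the block of $j$. Then $\bar a_i-\bar a_j\le a_{i'}-a_{j'}$. Therefore $\bar a_i-\bar a_j\le nM_{ij}$ for all $i<j$.

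Let $t=4\sqrt{\log(mN)/N}$. By Hoeffding's inequality, all margins are estimated within $t$ with probability at least $1-1/N$. The complementary event contributes at most $B/N$ to the risk. On the good event the required order exists, and each pair $i<j$ that it reverses has $M_{ij}\le2t$. Let $\tilde a_i$ be the minimum of $\bar a$ over $i$ and its predecessors in this order. Then $\bar a_i-2nt\le\tilde a_i\le\bar a_i$. So $\tilde q=e^{B(\tilde a-1)}$ is non-increasing in the estimated order, has mass at most one, and satisfies
$$\sum_jp_j\log(p_j/\tilde q_j)\le\RK_n(P)+3/N+2Bnt.$$
On the second half of the sample, the average log-likelihood of $\hat p$ is at least that of $\tilde q$ minus $2/N$. Both $\log\hat p$ and $\log\tilde q$ are monotone with values in $[-B,0]$. Summation by parts and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality give $\E\sum_jp_j\log(\tilde q_j/\hat p_j)\le2/N+CB/\sqrt N$. Adding these bounds proves the theorem.\qed

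\subsection{A proof for Theorem \ref{main}}\label{proof2}

The algorithm uses at most $(3L+2)L^{17}+1+L^2$ batches, hence at most $nL^{60}$ rankings, and each step takes polynomial time. If $X\sim\mathrm{Bin}(N,\theta)$ then $\E[1/(X+1)]\le1/((N+1)\theta)$. By Jensen's inequality, the add-one estimate of $K$ cell probabilities from $N$ winners therefore has KL risk at most $K/N$. With Pinsker's inequality this settles the case $n>m$, so assume $n\le m$.

The constants $c,C$ below do not depend on $C_0$, which is chosen last. An event is \textit{overwhelming} if it fails with probability at most $(mL)^Ce^{-cL}$. Since $L\ge C_0\log m$, this can be made smaller than any fixed power of $1/(mL)$. All variables whose expectations we bound through such events are polynomially bounded in $mL$, and $\tau\ge L^{-20}/m$. The failures therefore contribute less than $\tau$, and are absorbed in the error terms.

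\subsubsection*{Step 1: counting the improvements of a ranking}

For permutations of $[k]$, write $\pi\le\sigma$ if $\pi$ is obtained from $\sigma$ by repeatedly swapping inverted pairs. This is the strong Bruhat order. Let $Q_\pi(s,t)=|\{j\le s:\pi(j)\le t\}|$. We use two known facts. First, $\pi\le\sigma$ if and only if $Q_\pi(s,t)\ge Q_\sigma(s,t)$ for all $s,t$ \cite[Theorem 2.1.5]{bb}. Second, under the uniform distribution, any two downward closed sets satisfy $\mathbb P(\mathcal A\cap\mathcal B)\ge\mathbb P(\mathcal A)\mathbb P(\mathcal B)$ \cite{jll}. Put $\bar s=\min\{s,k-s\}$.

\begin{proposition}\label{bruhat}
Let $k\ge3$ and $d\ge\log k$. Suppose that
\begin{equation}\label{envelope}
|Q_\sigma(s,t)-st/k|\le\sqrt{d\,\bar s\,\bar t/k}+d\qquad(1\le s,t<k).
\end{equation}
Then at least $k!\exp(-Cd\log^2k)$ permutations satisfy $\pi\le\sigma$.
\end{proposition}
\begin{proof}
Let $\pi$ be uniform. Each constraint $Q_\pi(s,t)\ge Q_\sigma(s,t)$ defines a downward closed set. Assign $(s,t)$ to its nearest corner of the square, and put $x=\bar s$, $y=\bar t$. Let $X_\pi(x,y)$ count the points $(j,\pi(j))$ in the $x\times y$ rectangle at that corner, and put $Z_\pi(x,y)=X_\pi(x,y)-xy/k$. Then $Q_\pi(s,t)-st/k=\pm Z_\pi(x,y)$. The sign is positive at the two diagonal corners and negative at the other two.

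At each corner, group the constraints into boxes $\alpha\le x<2\alpha$, $\beta\le y<2\beta$, where $\alpha,\beta$ are powers of two and always $x,y\le k/2$. There are $O(\log^2k)$ boxes. Put $\lambda=\alpha\beta/k$, and let $A$ be a large absolute constant.

\textit{Diagonal boxes with $\lambda\le A^2d$.} Here \eqref{envelope} gives $X_\sigma(x,y)\le\min\{x,y,r\}$ with $r=\lceil CA^2d\rceil$. All these boxes are satisfied at once if $\pi$ fixes the first $r$ and the last $r$ indices. This has probability at least $k^{-2r}$.

\textit{Other boxes with $\lambda\le A^2d$.} It suffices that the largest rectangle of the box is empty. If its sides are $x\ge y$, this has probability $\binom{k-y}{x}/\binom kx\ge e^{-16xy/k}\ge e^{-64A^2d}$. For the first inequality, bound the ratio below by $(1-2y/k)^x$ when $y\le k/4$, and by $2^{-k}$ otherwise.

\textit{Boxes with $\lambda>A^2d$.} Choose $z$ with the sign of the corner, with $\lambda+z$ an integer, and with $\frac12A\sqrt{d\lambda}\le|z|\le A\sqrt{d\lambda}\le\lambda$. The event $Z_\pi(\alpha,\beta)=z$ specifies a $2\times2$ table whose entries have means at least $\lambda$ and deviate from them by $|z|$. The entropy bounds for multinomial coefficients, and the bound of KL by $\chi^2$, show that its probability is at least $(k+1)^{-4}e^{-4z^2/\lambda}\ge e^{-CA^2d}$.

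Condition on this event, and enlarge the rectangle first to $\alpha\times y$ and then to $x\times y$. The two increments of $X_\pi$ are conditionally hypergeometric with means at most $4\lambda$. If $e_1,e_2$ are their deviations from those means, then
$$Z_\pi(\alpha,y)=\frac{k-y}{k-\beta}\,z+e_1,\qquad Z_\pi(x,y)=\frac{k-x}{k-\alpha}\,Z_\pi(\alpha,y)+e_2.$$
Both ratios lie in $[1/2,1]$. Bernstein's inequality holds for sampling without replacement \cite{hoeffding}. So with conditional probability at least $1/2$ we have $|e_1|+|e_2|\le C\sqrt{d\lambda}$ throughout the box, with $C$ independent of $A$. For large $A$ this gives $\pm Z_\pi(x,y)\ge3\sqrt{d\lambda}\ge\sqrt{dxy/k}+d$, and the box is satisfied.

The correlation inequality lets us multiply these lower bounds.
\end{proof}

\subsubsection*{Step 2: a ranking rarely contradicts the consensus}

Call a signed measure $\zeta$ \textit{aligned} if $\zeta([m])=0$ and $\zeta([j])\ge0$ for all $j$.

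\begin{proposition}\label{sign}
Let $\zeta$ be aligned with $\max_j|\zeta_j|\le t$. With overwhelming probability over $\sigma\sim P$, every top set $T$ satisfies
$$\zeta(T)\ge-C\sqrt{LtV},\qquad V=\min\{|\zeta|(T),|\zeta|(T^c)\}.$$
The same holds conditionally on a given set $U$ being a top set, if $\zeta$ is supported on $U^c$.
\end{proposition}
\begin{proof}
The quantile coupling of the positive and negative parts of $\zeta$ gives $\zeta=\sum_{i<j}b_{ij}(\delta_i-\delta_j)$, where $b\ge0$ has row sums $\zeta^+$ and column sums $\zeta^-$. The matrix $b/t$ is doubly substochastic, so it is a convex combination of matchings between the disjoint supports of $\zeta^+$ and $\zeta^-$.

Fix one matching and the size of $T$, and let $\xi_{ij}=\mathbb I(i\in T)-\mathbb I(j\in T)$. Condition on the positions of the unmatched algorithms and on the unordered positions of each matched pair. This fixes every $\xi_{ij}^2$. By \eqref{cc}, given the orientations of the other pairs, $\xi_{ij}$ is at least as likely to be $1$ as $-1$. Hence $\E\exp\sum(-\theta\xi_{ij}-\theta^2\xi_{ij}^2/2)\le1$ for $\theta>0$, where the sum is over the matching. Since $\sum b_{ij}\xi_{ij}=\zeta(T)$ and $\sum b_{ij}\xi_{ij}^2\le V$, convexity gives
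$$\E\exp\big(-\theta\zeta(T)/t-\theta^2V/(2t)\big)\le1.$$
So with overwhelming probability $-\zeta(T)\le\theta V/2+Lt/\theta$ for all top sets and all dyadic $\theta\in[1/(2m),1]$. If $V>Lt$, take $\theta$ within a factor two of $\sqrt{Lt/V}$, which is possible as $V\le mt$. Otherwise use $|\zeta(T)|\le V$. The conditional statement has the same proof, since swaps within $U^c$ preserve the conditioning.
\end{proof}

We record two consequences. Let $\max_jp_S(j)\le2\tau$, and write $\mu=\mu_S$, $\nu=\nu_S$. Then $|\nu_j|\le\mu_j\le2\tau$, and $\nu_j/\mu_j$ is non-increasing along $S$. For a top set $U$ with $\mu(U)<1$, the restriction of $\nu+\frac{\nu(U)}{1-\mu(U)}\mu$ to $U^c$ is therefore aligned, and its absolute value is at most $2\mu$. Proposition \ref{sign} and a union bound over $|U|$ show that, with overwhelming probability,
\begin{equation}\label{concave}
\nu(T)\ge\frac{1-\mu(T)}{1-\mu(U)}\,\nu(U)-C\eta\sqrt{\mu(T)}\qquad\text{for all such top sets }U\subseteq T.
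\end{equation}
In particular $\nu(T)\ge-C\eta\sqrt{\mu(T)}$, by taking $U=\emptyset$. Reversing the numbering and the positions shows that the same holds for bottom sets, with $-\nu$ in place of $\nu$.

Call $S$ \textit{regular} if $\max_jp_S(j)\le\tau$ and $\nu(a)\ge1/L$ for some profile $a$. The points $(\mu([j]),\nu([j]))$ lie on a concave curve that vanishes at $0$ and $1$ and has maximum $\nu^+(S)\ge\nu(a)$. For regular $S$ we get
\begin{equation}\label{tent}
L\,\nu([j])\ge\min\{\mu([j]),1-\mu([j])\}.
\end{equation}
If $\zeta$ is fixed, has total mass zero and satisfies $|\zeta|\le\mu$, then $L\nu+\zeta$ and $L\nu-\zeta$ are both aligned. So with overwhelming probability
\begin{equation}\label{dominate}
|\zeta(T)|\le CL\big(|\nu(T)|+\eta\sqrt{\mu(T)}\big)\qquad\text{for all tails }T.
\end{equation}

\subsubsection*{Step 3: what the oracle detects is visible in the tails}

With $0/0=0$, define
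$$\Delta_S(\sigma)=\eta+\max_{T\text{ a tail of }\sigma}\frac{|\nu_S(T)|}{\sqrt{\mu_S(T)}},\qquad \kappa_S=\E\Delta_S^2\le4.$$
The next bound is of order $1/n$ rather than $1/n^2$, which is why the overhead is nearly linear.

\begin{proposition}\label{signal}
If $S$ is regular, then $\kappa_S\ge L^{-9}/n$.
\end{proposition}
\begin{proof}
Drop the subscript $S$. Let $S^\circ$ consist of those $j\in S$ for which both $\mu(\{1,\dots,j\})$ and $\mu(\{j,\dots,m\})$ are at least $1/(10L)$. Then $\mu(S\setminus S^\circ)\le1/(5L)$. Put $h=\lfloor1/(10L\tau)\rfloor$ and $k=2h$, so that $|S^\circ|\ge k$ and $k\eta^2\ge1/10$. Let $I^+$ and $I^-$ be disjoint sets of $h$ members of $S^\circ$ with the largest and the smallest values of $a$. Put $I=I^+\cup I^-$ and $\gamma=u_{I^+}(a)-u_{I^-}(a)$. On $S^\circ\setminus I$ the profile varies by at most $\gamma$, and the rest of $S$ has $\mu$-mass at most $2/(5L)$. Thus $1/L\le\nu(a)\le\gamma+2/(5L)$, and $\gamma\ge1/(2L)$.

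Let $P^I$ be the average of $P$ over all relabelings of $I$, and let $K=\KL(P\|P^I)$. We bound $K$ from both sides.

\textit{Lower bound.} Write $a=\E f$ with $f$ neutral, and put $W=\sum_{j\in I^+}f_j-\sum_{j\in I^-}f_j$. When the $n$ rankings are drawn from $P^I$, the variables $(f_j)_{j\in I}$ are exchangeable. Hoeffding's bound for sampling without replacement \cite{hoeffding} then gives $\E_{P^I}e^{\theta W}\le e^{\theta^2h/2}$. By the variational formula for KL divergence, $\theta h\gamma=\theta\,\E_PW\le nK+\theta^2h/2$. Taking $\theta=\gamma$ yields
\begin{equation}\label{Klow}
K\ge\frac{k}{16L^2n}.
\end{equation}

\textit{Upper bound.} Let $J$ be a nonempty initial or final segment of $I$ in the consensus order, and put $\zeta=u_J-\mu$. As $J\subseteq S^\circ$, we have $u_J([j])=0$ when $\mu([j])<1/(10L)$, and $u_J([j])=1$ when $1-\mu([j])<1/(10L)$. Hence $|\zeta([j])|\le10L\min\{\mu([j]),1-\mu([j])\}$ for all $j$. By \eqref{tent}, the measures $10L^2\nu\pm\zeta$ are aligned. Their atoms are at most $CL/|J|$, and their absolute values are at most $CL^2(\mu+u_J)$. By Proposition \ref{sign}, with overwhelming probability, for all such $J$ and all tails $T$,
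$$|u_J(T)-\mu(T)|\le10L^2\Delta\sqrt{\mu(T)}+CL^2\sqrt{(\mu(T)+u_J(T))/|J|}.$$
Dividing by $\sqrt{u_J(T)}+\sqrt{\mu(T)}$ and using $k\Delta^2\ge1/10$, we obtain
$$\big|\sqrt{u_J(T)}-\sqrt{\mu(T)}\big|\le CL^2\Delta\sqrt{k/|J|}.$$
Apply this to $J$ and to $I$. With $d=CL^4k\Delta^2\ge\log k$, we get $|\sqrt{u_J(T)}-\sqrt{u_I(T)}|\le\frac12\sqrt{d/|J|}$, and so
$$|J|\,|u_J(T)-u_I(T)|\le\sqrt{d\,|J|\,u_I(T)}+d.$$
Taking $|J|=\bar s$ and $|T\cap I|=\bar t$, this is \eqref{envelope} for the relative ranking $\sigma_I$ of the members of $I$.

By \eqref{cc}, rearranging $I$ within its positions according to any $\pi\le\sigma_I$ gives a ranking at least as likely as $\sigma$. Proposition \ref{bruhat} thus gives $\log(P(\sigma)/P^I(\sigma))\le Cd\log^2k\le CL^6k\Delta^2$ with overwhelming probability. This logarithm never exceeds $\log k!$, so $K\le CL^6k\kappa$. Comparison with \eqref{Klow} gives $\kappa\ge cL^{-8}/n$.
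\end{proof}

\subsubsection*{Step 4: the weighted vote}

Let $S$ be regular, and sample it. In Steps 4 and 5 we suppose that enough winners are always available. For an independent ranking $\sigma$, Bernstein's inequality gives, with overwhelming probability,
\begin{equation}\label{bern}
|\hat\mu(T)-\mu(T)|=|\hat\nu(T)-\nu(T)|\le C\big(\sqrt{\tau\mu(T)}+\tau\big)\qquad\text{for all tails }T.
\end{equation}
Call the sampled winners \textit{good} if, given them, \eqref{bern} is overwhelming over $\sigma$. By Markov's inequality they are good with overwhelming probability.

\begin{proposition}\label{score}
Fix good winners, and let $g=\E_\sigma\phi_\sigma$ and $\kappa=\kappa_S$. Then
\begin{enumerate}
\item[(i)] $\E_\sigma\mu(\phi_\sigma^2)\le CL^2\kappa$;
\item[(ii)] $\mu(|g-\mu(g)|)\le CL^2\kappa$;
\item[(iii)] $\nu_{S'}(g)\ge c\,\kappa_{S'}/L-C\kappa/L^2$ for every $S'\subseteq S$ with $\mu(S\setminus S')\le0.01$.
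\end{enumerate}
\end{proposition}
\begin{proof}
At most $L$ tails are selected, and always $|\omega_T|\le1$. We work on the overwhelming events used below. Every level $x$ is at least $L\tau$. So by \eqref{bern}, a tail selected at level $x$ has $\mu(T),\hat\mu(T)\in[0.9x,1.1x]$ and $|\hat\nu(T)-\nu(T)|\le\eta\sqrt{\mu(T)}$. Consequently
\begin{equation}\label{weight}
|\omega_T|\le C\Delta/\sqrt{\mu(T)}.
\end{equation}
The triangle inequality in $L^2(\mu)$ gives (i).

For (ii), let $s_j$ be the sign of $g(j)-\mu(g)$, and put $\zeta_j=\frac12(s_j-\mu(s))\mu_j$. By \eqref{dominate} and \eqref{weight}, $|\zeta(\phi_\sigma)|\le CL^2\Delta^2$. Take expectations, and note that $2\zeta(g)=\mu(|g-\mu(g)|)$.

For (iii), let primes refer to $S'$. We have $\mu'\le1.03\mu$ everywhere and $\mu'\ge\mu$ on $S'$. We claim that with overwhelming probability
\begin{equation}\label{path}
\nu'(\phi_\sigma)=\sum_T\omega_T\nu'(T)\ge c\Delta'^2/L-CL^3\eta\Delta.
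\end{equation}
This suffices, since $\E\Delta\le\sqrt\kappa$, and Proposition \ref{signal} gives $\eta\le L^{-5}\sqrt\kappa$.

For a selected top set, \eqref{concave} gives $\omega_T\ge-C\eta/\sqrt{\mu(T)}$ and $\nu'(T)\ge-C\eta\sqrt{\mu(T)}$. Also $|\nu'(T)|\le CL\Delta\sqrt{\mu(T)}$, by \eqref{dominate} applied to $\nu'/2$. With \eqref{weight}, this shows $\omega_T\nu'(T)\ge-CL\eta\Delta$. Bottom sets obey the same bound, as both signs are reversed. This proves \eqref{path} when $\Delta'\le L^2\eta$. Otherwise it remains to find one large term.

Let $U$ attain the maximum in $\Delta'$. We may assume it is a top set, the other case being identical with signs reversed. Put $x=\mu(U)$, $x'=\mu'(U)$, $y=\nu'(U)$ and $\rho=y/x'$. Comparing $U$ with its complement shows $x'\le1/2$, so $x'/1.03\le x\le0.51$. Since $\Delta'>L^2\eta$ and $y\ge-C\eta\sqrt{x'}$, we have $y\ge\frac12\Delta'\sqrt{x'}$. Hence
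\begin{equation}\label{rho}
0<\rho\le1,\qquad \rho y\ge\Delta'^2/4,\qquad \rho\sqrt x\ge cL^2\eta.
\end{equation}
Applying \eqref{dominate} to $\nu'/2$ and to $\mu-\mu'$ gives
$$\rho x\le y+|x-x'|\le CL\big(|\nu(U)|+\eta\sqrt x\big).$$
By \eqref{rho}, $\eta\sqrt x\le C\rho x/L^2$. As $\nu(U)\ge-C\eta\sqrt x$, we conclude that $\nu(U)\ge c\rho x/L$.

Let $T$ be the top set selected at the smallest level that is at least $1.2x$. By \eqref{rho}, $x\ge\eta^2$, so this level is at most $2.4x$. Then $x<\mu(T)\le3x$, so $U\subset T$, and both $\mu(T)$ and $\mu'(T)$ are below $0.9$. Inequality \eqref{concave}, for $S$ and for $S'$, gives
$$\nu(T)\ge0.1\,\nu(U)-C\eta\sqrt x,\qquad \nu'(T)\ge0.1\,y-C\eta\sqrt{\mu(T)}.$$
The first bound implies $\omega_T\ge c\rho/L$. The second, with \eqref{weight} and \eqref{rho}, then implies $\omega_T\nu'(T)\ge c\Delta'^2/L-C\eta\Delta$. This proves \eqref{path}.
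\end{proof}

\subsubsection*{Step 5: splitting a cell}

Call $S$ \textit{active} if $p(S)>0$ and $\nu_S(a)\ge2/L$ for some profile $a$.

\begin{proposition}\label{success}
If $S$ is active and $\max_jp_S(j)\le\tau/2$, then with probability at least $3/4$, \Split$(S)$ returns a set $H$ with $|\nu_S(H)|\ge L^{-7}/2$.
\end{proposition}
\begin{proof}
Consider an iteration in which $S_r$ is regular, and write $\mu=\mu_{S_r}$, $\kappa=\kappa_{S_r}$. Call it successful if three things happen: the first sample of winners is good, $\mu(|\hat g-g|)\le\kappa/L^2$, and the second sample estimates the distribution function of $\hat g$ under $\mu$ within $L^{-3}/2$. Given good winners, Propositions \ref{score}(i) and \ref{signal} give
$$\E\mu(|\hat g-g|)\le\sqrt{CL^2\kappa/n'}\le CL^{-5}\kappa.$$
By the Markov and DKW inequalities, the iteration is successful with probability at least $1-CL^{-3}$.

A successful iteration has $\mu(S_r\setminus S_{r+1})\le3L^{-3}$. After at most $L$ of them, the remaining set has mass at least $1-6L^{-2}$ under both $p_S$ and $u_S$, so it is still regular. Hence with probability at least $1-CL^{-2}$ all iterations are successful and $S_0,\dots,S_L$ are regular.

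On this event, suppose that every candidate has $|\nu_S(H)|<L^{-7}$. Fix $r$ and put $S'=S_{r+1}$, which is itself a candidate. Every candidate $H\subseteq S'$ satisfies
$$|\nu_{S'}(H)|=\left|\frac{\nu_S(H)}{p_S(S')}-\frac{u_S(H)\,\nu_S(S')}{p_S(S')\,u_S(S')}\right|\le3L^{-7}.$$
The sets $\{\hat g\le y_-\}$ and $\{\hat g\ge y_+\}$ each have $\mu$-mass at least $L^{-3}/2$. So Proposition \ref{score}(ii) gives $y_+-y_-\le CL^5\kappa$, and
$$\nu_{S'}(g)\le\nu_{S'}(\hat g)+\frac{2\kappa}{L^2}=\int_{y_-}^{y_+}\nu_{S'}(\hat g\ge y)\,dy+\frac{2\kappa}{L^2}\le\frac{C\kappa}{L^2}.$$
Proposition \ref{score}(iii) holds for all subsets at once, so it applies to the random set $S'$. It gives $\kappa_{S_{r+1}}\le C\kappa_{S_r}/L\le\kappa_{S_r}/2$. Thus $\kappa_{S_L}\le4\cdot2^{-L}<L^{-9}/n$, contradicting Proposition \ref{signal}.

Some candidate therefore has $|\nu_S(H)|\ge L^{-7}$. There are at most $L(m+1)$ candidates, and with overwhelming probability the last sample estimates all their values within $L^{-10}$.
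\end{proof}

\subsubsection*{Step 6: conclusion}

There are at most $nL^{40}$ heavy algorithms. With overwhelming probability every light algorithm has $p_j\le L^{-39}/(2n)$, and we condition on a first batch with this property. In the merging step $\log(1/q_j)<L$, so each round starts with at most $L^{18}$ light cells.

For a partition $\cS$, let $p^{\cS}$ be the average of $p$ over each cell, and put $\Phi(\cS)=\KL(p\|p^{\cS})\in[0,\log m]$. Call $\cS$ \textit{settled} if its active cells have total $p$-mass at most $2/L$. Singletons are never active.

Splitting $S$ along $H$ decreases $\Phi$ by at least $8p(S)\nu_S(H)^2$, by the chain rule and Pinsker's inequality. If $\cS$ is not settled, the active cells with $p(S)\ge L^{-19}$ have total mass at least $1/L$. Each of them satisfies the hypothesis of Proposition \ref{success}. While the iterations are successful, a batch contains at least $nL^{22}/2$ winners from $S_r$ in expectation, so a shortage has negligible probability. Each such cell is thus split as in Proposition \ref{success} with probability at least $1/2$. The expected decrease of $\Phi$ is at least $L^{-15}$.

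Merging increases $\Phi$ by at most $2L^{-17}$ in expectation. To see this, treat the heavy algorithms as one cell, which shifts $\Phi$ by a fixed constant. The add-one estimate then has $\E\KL(p\|q)\le\Phi+L^{-17}$. Rounding $\log q_j$ down to the lower end of its grid interval costs at most $L^{-17}$. The result has mass at most one and is constant on the merged cells, and the cell average of $p$ is the best such vector.

Summing over $L^{17}$ rounds, the expected number that start unsettled is at most $L^{15}(\log m+2)$. The final partition is therefore unsettled with probability at most $(\log m+2)/L^2$. This event, and the failure of the first batch, contribute at most $\varepsilon/10$ to each of $\E\Phi$ and $\E\TV(p,p^{\cS})$.

Now fix a settled $\cS$. For any profiles $a^S$, one for each cell, the bound $\nu_S(a^S)\le1/2$ on active cells gives
\begin{equation}\label{settled}
\sum_{S\in\cS}\sum_{j\in S}(p_j-p^{\cS}_j)\,a^S_j=2\sum_{S:\,p(S)>0}p(S)\,\nu_S(a^S)\le6/L.
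\end{equation}
Take $a,q,B$ from Proposition \ref{profile} with $\delta=\varepsilon/10$. Since $\log p^{\cS}$ is constant on cells,
$$\Phi(\cS)-\sum_jp_j\log\frac{p_j}{q_j}=\sum_j(p_j-p_j^{\cS})\log q_j+\sum_jp_j^{\cS}\log\frac{q_j}{p_j^{\cS}}\le\frac{6B}L,$$
by \eqref{settled} and $\sum_jq_j\le1$. Hence $\Phi(\cS)\le\RK_n(P)+\varepsilon/2$.

For total variation, apply any neutral estimator $\hat q$ to $n$ independent rankings. For each cell, $f^S_j=\mathbb I(\hat q_j>p(S)/|S|)$ is a neutral map, and
$$\TV(\hat q,p^{\cS})=\sum_S\sum_{j\in S}(2f_j^S-1)(\hat q_j-p_j^{\cS})\le\TV(\hat q,p)+2\sum_S\sum_{j\in S}f_j^S(p_j-p_j^{\cS}).$$
Taking expectations, \eqref{settled} and the triangle inequality give $\TV(p,p^{\cS})\le2\RT_n(P)+12/L$.

Finally, $\KL(p\|\hat p)=\Phi(\cS)+\KL(p^{\cS}\|\hat p)$. The last term has conditional expectation at most $(nL^{40}+L^{18})/(nL^{43})\le L^{-2}$. By Pinsker's inequality $\E\TV(p^{\cS},\hat p)\le2/L$. Both claims follow for large $C_0$.\qed

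\subsection{A proof for Theorem \ref{limits}}\label{proof3}

In each example the oracle's output is mixed with the uniform distribution at weight $1/m$. This costs $O(1/m)$ and bounds its loss by $2\log m$.

\textit{Part (a).} Let $G=[m/2]$ and $\alpha=10/n$. With probability $\alpha$, draw a uniform ranking among those whose top half is $G$, and call the dataset sorted. Otherwise draw a uniform ranking among those whose winner is in $G$. Both components satisfy \eqref{cc}, and $p=u_G$. If exactly one set occurs more than once as a top half, the oracle returns the uniform distribution on it. Otherwise it returns $u_{[m]}$, at loss $\log2$. Fewer than two datasets are sorted with probability below $0.001$, and accidental repetitions have probability exponentially small in $m$. So $\RK_n(P)\le0.01$.

For a positional estimator, pair each $i\in G$ with $i'=i+m/2$, and put $Z_i=\hat p_i/(\hat p_i+\hat p_{i'})$, with $0/0=1/2$. The chain rule gives $\KL(p\|\hat p)\ge-\frac2m\sum_{i\in G}\log Z_i$. The variable $Z_i$ depends only on the rank counts of $i$ and $i'$, and becomes $1-Z_i$ when they are exchanged. Condition on the number $s$ of sorted datasets. Up to $O(N/m)$ in total variation, the two count vectors are independent, and arise by the same rule from the numbers of top-half placements. These numbers are distributed as $s+\mathrm{Bin}(N-s,\frac12)$ and $\mathrm{Bin}(N-s,\frac12)$, which are within $Cs/\sqrt N$ in total variation. Thus $\E Z_i\le\frac12+C\alpha\sqrt N+CN/m\le0.6$ for $N\le cn^2$ and large $m$. By Jensen's inequality the risk is at least $-\log0.6>1/4$.

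For \eqref{linear}, each position $k\ge2$ is held by a member of $G$ with probability at most $0.55$. If $N\ge400\log m$, then with probability at least $1-1/m$ all the corresponding frequencies are at most $0.6$. Let $G'$ be the members of $G$ that never won. On this event $\hat p^{\,w}(G')\le0.6$ for every $w$, while $p(G')\ge0.98$. By Pinsker's inequality the loss is at least $2(0.38)^2>0.28$.

\textit{Part (b).} Let $v$ be a non-increasing distribution on $[m]$. With probability $1/2$ output the identity ranking. Otherwise draw the winner from $v$ and order the others uniformly. This satisfies \eqref{cc}, and $p=(\delta_1+v)/2$. The oracle takes the unique repeated ranking, if there is one, as the consensus order, and arranges $p$ along it. It fails with probability at most $(n+1)2^{-n}+n^2/(m-1)!=o(1/\log m)$. On the other hand, the data can be simulated from $N$ draws from $v$. Learning a non-increasing distribution on $[m]$ to a sufficiently small constant in total variation takes $\Omega(\log m)$ draws (\cite{birge}; see \cite{dds} for the discrete form). Pinsker's inequality finishes the proof.

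\textit{Part (c).} Let $G$ be a uniformly random set of $m/2$ algorithms, fixed across datasets. The score of algorithm $j$ is $-j$, except that each member of $G$ independently \textit{jumps}, with probability $10/m$, to a uniform score in $[0,1]$. In three rankings, pairwise majority recovers the order $1,\dots,m$ unless some algorithm jumps twice, which has probability $O(1/m)$. Arranging $p$ along the majority order shows that $\RK_3(P)=O(\log m/m)$ for every $G$.

For $j\ge2$ we have $p_j=\theta\,\mathbb I(j\in G)$, where $\theta m/2\ge1-e^{-5}$. Reveal all jumps to the estimator. The Bayes estimator under KL loss is the posterior mean of $p$. If $N\le m/500$, then with probability at least $0.9$ at most $m/10$ algorithms have jumped, and each of the others is in $G$ with posterior probability at least $4/9$. The posterior mean then gives mass at least $0.43$ to $G^c\setminus\{1\}$, where $p$ vanishes. The Bayes risk is at least $-0.9\log0.57>1/2$, so some $G$ has at least this risk.\qed

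\section{Conclusions}

Under complete consensus, knowing the ranking model in advance saves at most a polylogarithmic factor in the number of datasets needed to estimate win probabilities to a fixed accuracy. The lower ranks can reduce this number exponentially, which supports the thesis of \cite{painsky} in a strong form. Weights attached to positions alone do not capture this gain. Weights that also depend on the dataset do.

Two questions remain. The optimal overhead lies between $\log m/\log\log m$ and a large power of $\log m$, and closing this gap may yield a practical form of the weighted scheme. Also, real benchmarks may contain several kinds of datasets, each with its own order of merit. It would be useful to know which oracles can still be matched in that setting.

\end{document}
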